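\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ceiling}[1]{\left\lceil{#1}\right\rceil}
\newcommand{\spsp}{SP$^2$}
\newcommand{\sh}{\mathit{share}}
\newcommand{\SSet}{\mathbf{SS}}
\newcommand{\TSet}{\mathbf{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Token Replay for a Short Timing Analysis of Simultaneous Progressing Switching in Real-Time Network-on-Chips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Simultaneous Progressing Switching Protocols (\spsp{}), a message in a network-on-chip holds either every link of its route or none. Ueter et al.\ gave a sufficient condition for sporadic constrained-deadline flows to be schedulable under work-conserving fixed-priority \spsp{} in discrete time: for each flow, an associated set of self-suspending tasks is schedulable on one processor.

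We give a short, self-contained proof of this reduction in the same model. Each slot of service in the network issues a token, and a processor consumes the tokens in priority order. No job then finishes before its message, and a look at a single slot shows that the processor schedule is legal. The proof covers messages shorter than their worst case and interfering flows that transmit in parallel. It needs only the lowest-priority task of each associated set to meet its deadline. A separate counting argument gives the accompanying response-time bound and its dominance over the wormhole recurrence considered by Ueter et al., without any theorem on self-suspending tasks.
\end{abstract}

\textbf{Keywords:} Network-on-Chip, Fixed-Priority Scheduling, Self-Suspension, Gang Scheduling

\section{Introduction}

A hard real-time application on a many-core chip depends on its messages crossing the network-on-chip (NoC) in time. This is hard to guarantee because a message needs several links and meets different competitors on each. It is tempting to regard the whole route as one processor and to apply uniprocessor theory, but that step needs a proof. For wormhole switching, several analyses built on it turned out to be unsafe; see~\cite{sp2} for the history.

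Ueter, von der Br\"uggen, Chen, Mitra, and Venkataramani~\cite{sp2} responded by changing the protocol. Their \spsp{} grants all links of a route together. Their main result~\cite[Corollary~1]{sp2} reduces the validation of a flow set to that of self-suspending tasks on one processor. Ueter, G\"unzel, von der Br\"uggen, and Chen~\cite{gang} later gave a reduction of the same kind for stationary gang scheduling.

\textbf{Contributions:} We keep the model of~\cite{sp2}: discrete time, static routes, constrained deadlines, and work-conserving preemptive fixed-priority arbitration. Within it, we answer two questions.
\begin{itemize}
\item \emph{Which uniprocessor schedule corresponds to a network schedule?} The one that replays, in priority order, the service given to the flow under analysis and its direct competitors. This construction (Theorem~\ref{thm:replay}) and an elementary bound on waiting time (Lemma~\ref{lem:wait}) are the entire proof of the reduction (Corollary~\ref{cor:main}).
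\item \emph{Does the response-time bound need self-suspension theory?} No. Counting slots in one window proves it (Theorem~\ref{thm:rta}), and the dominance result of~\cite[Section~VI]{sp2} follows (Corollary~\ref{cor:dom}).
\end{itemize}
The protocol, the transformed task set, and the bound are due to~\cite{sp2}. Our contribution is the proofs, none of which relies on a cited result.

\section{System Model and Problem Definition}
\label{sec:model}

\subsection{Messages and Flows}

Time consists of slots $[t,t+1)$ for $t=0,1,2,\ldots$, and all times are integers. The flow set is $\mathbf{F}=\{f_1,\ldots,f_n\}$. Flow $f_j$ uses a fixed nonempty set $\Lambda_j$ of links. It releases messages at least $T_j$ slots apart (exactly $T_j$ if it is periodic), each with relative deadline $D_j\le T_j$.

The \emph{demand} of a message is the number of slots for which it must hold its route. It is positive and at most $C_j$, and any message of $f_j$ may have demand $C_j$.\footnote{Thus $C_j$ includes the time to fill the pipeline: $p$ flits on $\eta$ links need $p+\eta-1$ slots~\cite[Section~IV-A]{sp2}.} A \emph{scenario} fixes all release times and demands. A message is \emph{active} from its release until its demand is met, and the length of this interval is its \emph{response time}. A \emph{response-time bound} for $f_j$ is an integer $R_j$ that no message of $f_j$ exceeds in any scenario. The worst-case response time, when finite, is one such bound.

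\subsection{Switching Mechanism}

Messages of a flow with a smaller index have higher priority. Within a flow, earlier messages have higher priority. In each slot, the arbiter visits the active messages in priority order. If all links of a message are still free, the message takes them and is \emph{served} for this slot. Otherwise it is \emph{blocked}.

Hence every blocked message has a \emph{blocker}: a higher-priority message that shares a link with it and is served in that slot. Also, a message is served only after its predecessors in the same flow have finished, because an active predecessor either takes the links or finds one of them taken.

\subsection{Self-Suspending Tasks}

We use the dynamic self-suspension model~\cite{unifying}. A task $\tau_j=(C_j,T_j,D_j,S_j)$ releases jobs as $f_j$ releases messages, with the same priorities. Each job executes for at most $C_j$ slots and is suspended for at most $S_j$ slots in total, in an arbitrary pattern. A job is \emph{pending} if it is released and unfinished and its predecessors in the task have finished. A uniprocessor schedule is \emph{legal} if it respects these limits and, in every slot, executes the highest-priority pending job that is not suspended, idling if there is none.

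\subsection{Problem Definition}

Following~\cite{sp2}, let
\begin{align*}
\sh_k&=\{f_j \mid j<k,\ \Lambda_j\cap\Lambda_k\ne\emptyset\},\\
\SSet_k&=\{f_j\in\sh_k \mid \sh_j\not\subseteq\sh_k\}.
\end{align*}
The second set is called $\SSet(\Lambda_k)$ in~\cite{sp2}. It contains the direct competitors of $f_k$ that can be blocked by a flow whose route avoids $\Lambda_k$. We write $\Gamma_k=\sh_k\cup\{f_k\}$.

\begin{definition}[Transformed Task Set]
\label{def:transform}
Given a response-time bound $R_j$ for each $f_j\in\SSet_k$, the set $\TSet_k$ contains a task $\tau_j=(C_j,T_j,D_j,S_j)$ for each $f_j\in\Gamma_k$, where
\begin{equation}
\label{eq:S}
S_j=\begin{cases}R_j-C_j&\text{if } f_j\in\SSet_k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
In particular, $S_k=0$.
\end{definition}

The statement to be proved is the following: \emph{if every $\TSet_k$ meets its deadlines in all legal schedules, then $\mathbf{F}$ meets its deadlines in all scenarios.}

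\section{Existing Analytical Approaches}

\subsection{Summary of Existing Analyses}

Kim et al.~\cite{kim} observed that a flow can be delayed indirectly by flows with which it shares no link. Shi and Burns~\cite{shi} accounted for this by giving the affected direct competitors a jitter of $R_j-C_j$. Under wormhole switching, buffered flits cause additional interference, which Xiong et al.~\cite{xiong} and Indrusiak et al.~\cite{indrusiak} incorporated.

The analysis of \spsp{} in~\cite{sp2} defines self-suspension inside the network, by four conditions on the routes and link schedules. An inclusion lemma and a case analysis show that only flows in $\SSet_k$ can suspend. A second case analysis bounds the duration by $R_j-C_j$. The reduction is then stated as a corollary, without constructing a uniprocessor schedule. The response-time bound is obtained from the theorem of Chen, Nelissen, and Huang~\cite{unifying}.

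The closest later work that we know is~\cite{gang}, in which processors take the place of links; see also the discussion by Sun, Kloda, and Caccamo~\cite{strict}. Our step-by-step comparison is with~\cite{sp2} only. For~\cite{gang}, we rely on its stated result and on the account in~\cite{strict}.

\subsection{Parallel Interference}

Restricting a network schedule to $\Gamma_k$ does not give a uniprocessor schedule, since two competitors of $f_k$ may be served together.

\begin{example}
\label{ex:parallel}
Take four flows with routes
\[
\{\lambda_1\},\quad\{\lambda_3\},\quad\{\lambda_1,\lambda_2\},\quad\{\lambda_2,\lambda_3\},
\]
demands $1,2,2,2$, deadlines $1,2,3,6$, and $T_j=10$. Then $\sh_4=\{f_2,f_3\}$ and $\SSet_4=\{f_3\}$, and $R_3=3$ gives $S_3=1$. Release a message of $f_2$ at time $1$ and one of each other flow at time $0$. As Table~\ref{tab:example} shows, $f_2$ and $f_3$ are served together in slots $1$ and $2$.
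\end{example}

\begin{table}[t]
\centering
\caption{Example~\ref{ex:parallel} and its replay for $k=4$.}
\label{tab:example}
\begin{tabular}{l|cccccc}
Slot&0&1&2&3&4&5\\ \hline
Network&$f_1,f_4$&$f_2,f_3$&$f_2,f_3$&$f_4$&--&--\\
Processor&$\tau_4$&$\tau_2$&$\tau_2$&$\tau_3$&$\tau_3$&$\tau_4$\\
Suspended&$\tau_3$&--&--&--&--&--
\end{tabular}
\end{table}

Parallel service must therefore be serialized without exceeding any suspension budget and without letting the flow under analysis finish earlier.

\section{\spsp{} Scheduling Analysis}
\label{sec:analysis}

We let the network schedule drive the processor and read off the suspensions afterwards. Guiding one scheduler by a reference system is a familiar device, for instance in packetized generalized processor sharing~\cite{gps}. We have not seen it used for this reduction.

\begin{lemma}
\label{lem:wait}
If $R_j$ is a response-time bound for $f_j$, then each message of $f_j$ is blocked in at most $R_j-C_j$ slots.
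\end{lemma}

\begin{proof}
Suppose that the message is blocked in $b$ slots. Raise its demand to $C_j$ and keep the rest of the scenario. Arbitration depends only on which messages are active, so the schedule is unchanged up to the original finishing time. The message is now blocked in at least $b$ slots and served in $C_j$ slots. Hence $b+C_j\le R_j$.
\end{proof}

\begin{theorem}
\label{thm:replay}
Let $\TSet_k$ be as in Definition~\ref{def:transform}. For every scenario there is a legal schedule of $\TSet_k$ in which each message of $\Gamma_k$ has a job with the same release time and demand, and no job finishes before its message.
\end{theorem}

\begin{proof}
In each slot, do the following.
\begin{enumerate}
\item For each message of $\Gamma_k$ that the network serves in this slot, give its job one token.
\item Execute the highest-priority job that holds a token, and remove one of its tokens. If no job holds one, idle.
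\end{enumerate}
A job needs all tokens of its message, so it cannot finish before the message. The executed job is pending: its predecessors have received all their tokens, and an unfinished one would have been preferred. Declare a pending job \emph{suspended} whenever the processor idles or executes a job of lower priority. The priority rule then holds by definition, and only the budgets $S_j$ remain to be checked.

Let the job of a message $m$ of $f_j$ be suspended in some slot. After step~1 of this slot, \emph{neither this job nor any job of higher priority holds a token.}

The job has used every token issued to it and is unfinished, so $m$ is active. It received no token in this slot, so $m$ is blocked. The blocker of $m$ is served and has higher priority, yet it issued no token. It therefore belongs to a flow outside $\Gamma_k$, and this flow lies in $\sh_j\setminus\sh_k$. Consequently $j\ne k$ and $f_j\in\SSet_k$.

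Thus only jobs of flows in $\SSet_k$ are suspended, and only in slots in which their own message is blocked. By Lemma~\ref{lem:wait}, each has at most $R_j-C_j=S_j$ such slots.
\end{proof}

\begin{corollary}
\label{cor:main}
In the model of Section~\ref{sec:model}, suppose that for $k=1,\ldots,n$ in turn, $\tau_k$ meets its deadlines in every legal schedule of $\TSet_k$. Then $\mathbf{F}$ is schedulable under fixed-priority \spsp{}. In particular, this holds if every $\TSet_k$ is schedulable.
\end{corollary}

\begin{proof}
If $f_1,\ldots,f_{k-1}$ meet their deadlines, they have response-time bounds, so $\TSet_k$ is defined. By Theorem~\ref{thm:replay}, a deadline miss of $f_k$ would give one of $\tau_k$.
\end{proof}

This completes the proof of the reduction. The rest of this section relates it to the other statements in~\cite{sp2}.

The two intermediate results~\cite[Theorems~1 and~2]{sp2} were not needed, but the same observation gives them. They concern slots in which a flow $f_j\in\sh_k$ has an active message while no flow of index at most $j$ holds a link of $\Lambda_k$. That message is blocked, and the route of its blocker avoids $\Lambda_k$. So $f_j\in\SSet_k$, and Lemma~\ref{lem:wait} allows at most $R_j-C_j$ such slots per message.

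Although~\cite{sp2} speaks of an equivalence, its formal result is the implication above, and the converse of that result fails. The flows of Example~\ref{ex:parallel} are schedulable, since Theorem~\ref{thm:rta} below gives the bounds $1,2,3,6$. However, $\TSet_4$ is not: in Table~\ref{tab:example}, the job of $\tau_3$ finishes at time $5>D_3$. Corollary~\ref{cor:main} permits this miss, as it asks only about $\tau_4$.

Finally, we never used that $\Lambda_j$ is a path. The proof thus applies unchanged, in discrete time, to fixed-priority gang tasks bound to fixed sets of processors.

\section{Analytical Advantages of \spsp{}}

By Theorem~\ref{thm:replay}, any valid uniprocessor bound for $\tau_k$ is a bound for $f_k$. The recurrence in~\cite[Section~VI]{sp2}, however, uses the \emph{network} bounds $R_j$ in its jitter terms. These need not bound the response times on the processor: in Example~\ref{ex:parallel}, $R_3=3$ while the job of $\tau_3$ takes $5$ slots. We therefore prove the recurrence directly, by the classical busy-window argument with jitter~\cite{joseph,audsley}.

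\begin{theorem}
\label{thm:rta}
In the model of Section~\ref{sec:model}, let $S_j$ be as in Definition~\ref{def:transform}. If an integer $t$ with $0<t\le T_k$ satisfies
\begin{equation}
\label{eq:rta}
C_k+\sum_{f_j\in\sh_k}\ceiling{\frac{t+S_j}{T_j}}C_j\le t,
\end{equation}
then $t$ is a response-time bound for $f_k$.
\end{theorem}

\begin{proof}
Otherwise, in some scenario there is a first message $m$ of $f_k$ whose response time exceeds $t$. Let $r$ be its release time. Its predecessors have finished by $r$, as $t\le T_k$. Choose the least $a\in\{0,\ldots,r\}$ such that a flow of $\sh_k$ is served in every slot of $[a,r)$. Every slot of $W=[a,a+t)$ then serves $m$ or a flow of $\sh_k$, and fewer than $C_k$ of them serve $m$. To contradict~\eqref{eq:rta}, it suffices to show that each $f_j\in\sh_k$ is served in at most $\ceiling{(t+S_j)/T_j}C_j$ slots of $W$.

If $f_j\notin\SSet_k$, no message of $f_j$ released before $a$ is unfinished at $a$. Otherwise, this message or its blocker would be served in slot $a-1$. Both belong to flows of $\sh_k$, contrary to the choice of $a$. So only the at most $\ceiling{t/T_j}$ messages released in $W$ contribute.

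If $f_j\in\SSet_k$, fix $q\in\{1,\ldots,C_j\}$. By Lemma~\ref{lem:wait}, the $q$-th service slot of a message starts between $q-1$ and $q-1+S_j$ slots after its release. It lies in $W$ only if the release time is among $t+S_j$ consecutive integers determined by $a$ and $q$. At most $\ceiling{(t+S_j)/T_j}$ messages qualify. Summing over $q$ gives the claim.
\end{proof}

The wormhole analyses of~\cite{xiong,indrusiak} are represented in~\cite[Eqs.~(2) and~(3)]{sp2} by the least positive solution $R_k^{w}$ of
\begin{equation}
\label{eq:wormhole}
t=C_k+\sum_{f_j\in\sh_k}\ceiling{\frac{t+J_j}{T_j}}(C_j+B_{j\to k}).
\end{equation}
Here $B_{j\to k}\ge0$ counts slots of interference due to buffering, and $J_j$ is $R_j^{w}-C_j$ for $f_j\in\SSet_k$ and $0$ otherwise.

\begin{corollary}
\label{cor:dom}
Suppose that~\eqref{eq:wormhole} gives $R_k^{w}\le D_k$ for all $k$. With the same routes, priorities, and parameters, the least positive integers $R_k$ satisfying~\eqref{eq:rta}, computed in priority order, exist and are response-time bounds under \spsp{} with $R_k\le R_k^{w}$.
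\end{corollary}

\begin{proof}
By induction on $k$, we have $S_j\le J_j$ for all $f_j\in\sh_k$. Hence $t=R_k^{w}\le T_k$ satisfies~\eqref{eq:rta}, and Theorem~\ref{thm:rta} applies to the least such $t$.
\end{proof}

As in~\cite{sp2}, this compares two analytical bounds. It does not compare the actual response times of the two protocols.

\section{Conclusion}

The reduction from discrete-time fixed-priority \spsp{} to uniprocessor self-suspension follows from one rule: the processor may execute only work that the network has served. A job that is passed over is then waiting for its own message, and that message is blocked by a flow that avoids the route under analysis. This identifies both the tasks that suspend and the length of their suspensions. The argument relies on the all-or-nothing allocation of links and makes no claim about link-by-link arbitration.

\end{document}
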